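# Stationarity of Infinite Collections of Sets. Separation by Boundedly Many Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Kruger and López characterized approximate stationarity of an infinite collection of closed sets in an Asplund space $X$ by approximate separation of finite subcollections with Fréchet normals. Even at a fixed accuracy, the number of sets needed can grow without bound as the normals are taken closer to the reference point. We determine when this growth can be excluded. It can be excluded for all collections of subsmooth (in particular, convex) sets if and only if $X^*$ has the weak Banach–Saks property and $X^{**}$ contains no copy of $\ell_1$. In these spaces, the regularity constant of such a collection is estimated from below by the constants of its subcollections of bounded size, with a quadratic loss that is unavoidable in general. For arbitrary closed sets, the growth can always be excluded if and only if $X^*$ has nontrivial type. Intersection and maximum rules with boundedly many terms follow.

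## 1 Introduction

Optimality conditions for problems with infinitely many constraints usually involve finitely many constraints at a time. This article is concerned with how many are needed.

Kruger and López [1, 2] extended the extremal principle [3, 4] to infinite collections of closed sets in Asplund spaces. By their main theorem [2, Theorem 3.1], a collection is approximately stationary if and only if finite subcollections can be approximately separated by Fréchet normals. The size of the subcollections is restricted by a gauge function, which the theorem transfers between the primal and dual conditions. The theorem does not supply a gauge, and [2, Remark 3.2] points to the importance of finding the smallest one. Growth restrictions are also hypotheses in the rated extremal principles of Mordukhovich and Phan [5]. The later refinements in [6, 7] concern finitely many sets.

Bounds on the number of sets are well studied in convexity. Maurey's sampling lemma [8] gives them in spaces of nontrivial type. Artstein and Kadets [9] showed that nontrivial type is equivalent to uniform convexification of Minkowski averages. Ivanov [10] proved that it is equivalent to an approximate Helly theorem for convex sets, and Ivanov and Kadets [11] studied the optimal rates. These estimates are uniform over all collections, so they cannot hold without type.

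We fix the collection and ask for a bound that depends on the accuracy of separation but not on the neighborhood in which the normals are taken. The answer depends on the geometry of the sets.

- For subsmooth sets, such a bound exists in a class of Asplund spaces strictly larger than that of nontrivial type. Theorem 3.1 identifies this class exactly. For a reflexive $X$, the condition is that $X^*$ has the Banach–Saks property.
- For arbitrary closed sets, nontrivial type is necessary and sufficient (Theorem 3.2). Sufficiency is a direct application of Maurey's lemma. Necessity requires a construction with a nonconvex set, and one such set is enough.

Section 2 collects notation and the cited results. The two theorems are stated in Section 3 and proved in Sections 4 and 5. Section 6 gives consequences for the calculus rules of [2].

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of $X$ and $X^*$, and $B_\varepsilon(x)=x+\varepsilon\mathbb B$. The Fréchet normal cone and subdifferential are denoted by $N^F_\Omega(x)$ and $\partial^Ff(x)$; see [4]. All normals below are Fréchet normals.

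We call a closed set $\Omega$ *subsmooth* at $\bar x\in\Omega$ if, for every $\gamma>0$, there is an $r>0$ such that
$$\langle x^*,u-x\rangle\le\gamma\|u-x\|\quad\text{for all } u,x\in\Omega\cap B_r(\bar x),\ x^*\in N^F_\Omega(x)\cap\mathbb B^*.$$
The notion is due to Aussel, Daniilidis and Thibault [12], whose definition with Clarke normals implies this one. Closed convex sets are subsmooth at all their points.

We use the following case of the fuzzy sum rule [4, Theorem 2.33].

**Lemma 2.1** *Let $X$ be Asplund, $\Omega$ closed, and $\hat x$ a local minimizer on $\Omega$ of a continuous convex function $\varphi$. For every $\xi>0$, there are $x\in\Omega\cap B_\xi(\hat x)$, $x'\in B_\xi(\hat x)$, $x^*\in N^F_\Omega(x)$ and $v^*\in\partial\varphi(x')$ with $\|x^*+v^*\|<\xi$.*

A Banach space $Y$ has the *weak Banach–Saks property* if every weakly null sequence has a subsequence whose Cesàro means converge to zero in norm. For reflexive spaces, this is the Banach–Saks property. The space has *type* $p\in[1,2]$ with constant $T$ if
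$$\mathbb E\Big\|\sum_j\pm y_j\Big\|\le T\Big(\sum_j\|y_j\|^p\Big)^{1/p}$$
for all finite families in $Y$, with independent random signs. The type is *nontrivial* if $p>1$. We write $p_Y$ for the supremum of the types of $Y$. "Contains $\ell_1$" means "has a subspace isomorphic to $\ell_1$".

**Lemma 2.2** *Let $Y$ be a Banach space.*

(a) (Rosenthal's dichotomy; see [13, 14].) *If $Y$ has the weak Banach–Saks property, then every weakly null sequence has a subsequence $(y_l)$ with*
$$\lim_{m\to\infty}\ \sup_{|S|=m}\Big\|\frac1m\sum_{l\in S}y_l\Big\|=0.$$
*Otherwise, there are a weakly null sequence $(y_l)$ in the unit ball and a $c>0$ such that $\|\sum_{l\in S}a_ly_l\|\ge c\sum_{l\in S}|a_l|$ for all scalars $a_l$ whenever $|S|\le\min S$.*

(b) (Haydon [15], with Milman's theorem.) *If $Y$ does not contain $\ell_1$, then the weak\* closed and norm closed convex hulls of any weak\* compact subset of $Y^*$ coincide.*

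(c) (Odell–Rosenthal [16], Bourgain–Fremlin–Talagrand [17].) *If $Y$ is separable and does not contain $\ell_1$, then every point in the weak\* closure in $Y^{**}$ of a bounded set $A\subset Y$ is the weak\* limit of a sequence in $A$.*

(d) (Maurey–Pisier [18].) *If $\dim Y=\infty$, then $Y$ contains 2-isomorphic copies of $\ell_{p_Y}^{\,k}$ for all $k$.*

Recall also that, if a quotient of $Y$ contains $\ell_1$, then so does $Y$: a bounded lifting of the $\ell_1$-basis is again equivalent to that basis.

## 3 Infinite Collections of Sets

Let $\boldsymbol\Omega=\{\Omega_i\}_{i\in I}$, $|I|>1$, be a collection of closed subsets of $X$, and let $\bar x\in\bigcap_{i\in I}\Omega_i$. Closedness on a common neighborhood of $\bar x$ would suffice. For a finite $J\subset I$ with $|J|>1$ and $\alpha,\varepsilon>0$, consider two conditions.

$P(J,\alpha,\varepsilon)$: there are $\rho\in\,]0,\varepsilon[$, $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $a_i\in X$ $(i\in J)$ such that
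$$\max_{i\in J}\|a_i\|<\alpha\rho\quad\text{and}\quad\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap\rho\mathbb B=\emptyset.$$

$D(J,\alpha,\varepsilon)$: there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i\in J)$ such that
$$\Big\|\sum_{i\in J}x_i^*\Big\|<\alpha\sum_{i\in J}\|x_i^*\|.$$

An index can always be added to $J$ in the second condition by taking the zero normal at $\bar x$. We do this without comment.

In the terminology of [2], $\boldsymbol\Omega$ is *approximately $\Phi$-stationary* at $\bar x$ if, for every $\varepsilon>0$, condition $P(J,\alpha,\varepsilon)$ holds for some $\alpha\in\,]0,\varepsilon[$ and some $J$ with $|J|<\Phi(\alpha)$. The *Fréchet normal* version uses $D$ in place of $P$. The gauge is omitted from the name when $\Phi\equiv\infty$. By [2, Theorem 3.1], the two versions are equivalent in Asplund spaces.

These definitions allow $|J|$ to tend to infinity as $\varepsilon\downarrow0$, since $\alpha$ tends to zero as well. The next one separates the two parameters.

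**Definition 3.1** The collection $\boldsymbol\Omega$ is *Fréchet normally boundedly stationary* at $\bar x$ if, for every $\alpha>0$, there is an $n\in\mathbb N$ such that, for every $\varepsilon>0$, condition $D(J,\alpha,\varepsilon)$ holds for some $J$ with $|J|\le n$.

For $2\le n\le\infty$, put
$$\hat\theta_n:=\inf\{\alpha>0\mid \text{for every }\varepsilon>0,\ P(J,\alpha,\varepsilon)\text{ holds for some $J$ with }|J|\le n\},$$
and define $\hat\eta_n$ in the same way using $D$. Then $\hat\theta:=\hat\theta_\infty$ and $\hat\eta:=\hat\eta_\infty$ are the constants (3) and (4) of [2]. Approximate stationarity means $\hat\theta=0$, and uniform regularity means $\hat\theta>0$. Finally, put
$$\vartheta:=\inf_{2\le n<\infty}\hat\theta_n\ \ge\ \hat\theta .$$

The next statement is the argument of Kruger and López with the cardinality recorded.

**Proposition 3.1** *If $X$ is Asplund, then $\hat\theta_n=\hat\eta_n$ for $2\le n\le\infty$. In particular, $\boldsymbol\Omega$ is Fréchet normally boundedly stationary if and only if $\vartheta=0$.*

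*Proof* Let $D(J,\alpha,\varepsilon)$ hold. Choose $b_i$ with $\|b_i\|<\alpha$ and $\sum_i\langle x_i^*,b_i\rangle>\|\sum_i x_i^*\|$. If $P(J,\alpha,\varepsilon)$ failed, then, for all small $\rho$, there would be a $u_\rho\in\mathbb B$ with $x_i+\rho(b_i+u_\rho)\in\Omega_i$ for all $i\in J$. By the definition of normals,
$$\limsup_{\rho\downarrow0}\sum_i\langle x_i^*,b_i+u_\rho\rangle\le0,$$
contrary to the choice of the $b_i$. Hence $\hat\theta_n\le\hat\eta_n$.

Let $P(J,\alpha,\varepsilon)$ hold and let $\xi>0$. The convex function
$$\varphi(u,z):=\max_{i\in J}\|z_i-\omega_i-a_i-u\|$$
is positive on $S:=\rho\mathbb B\times\prod_{i\in J}\Omega_i$, and $\varphi(0,\omega)<\alpha\rho$. Apply Ekeland's principle with the norm $\|(u,z)\|_\xi:=\|u\|+\xi\max_i\|z_i\|$. It gives a point $(\hat u,\hat z)$ that minimizes $\varphi+\alpha\|\cdot-(\hat u,\hat z)\|_\xi$ on $S$ and satisfies $\varphi(\hat u,\hat z)+\alpha\|\hat u\|<\alpha\rho$. Thus $\|\hat u\|<\rho$ and $\|\hat z_i-\bar x\|<(2+2\alpha)\varepsilon$.

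Since the constraint on $u$ is inactive and $\varphi(\hat u,\hat z)>0$, Lemma 2.1 and convex calculus give normals $x_i^*$ to $\Omega_i$ at points of $B_{(2+2\alpha)\varepsilon}(\bar x)$ and functionals $v_i^*$ with
$$\sum_i\|v_i^*\|=1,\qquad\Big\|\sum_iv_i^*\Big\|\le\alpha+\xi,\qquad\sum_i\|x_i^*+v_i^*\|\le(\alpha+1)\xi.$$
Taking $\xi$ small, we obtain $D(J,\alpha',(2+2\alpha)\varepsilon)$ for any $\alpha'>\alpha$. Hence $\hat\eta_n\le\hat\theta_n$. □

Our main result is the following.

**Theorem 3.1** *For an Asplund space $X$, the following are equivalent.*

(i) *$X^*$ has the weak Banach–Saks property, and $X^{**}$ does not contain $\ell_1$.*

(ii) *Every collection of closed sets, each subsmooth at $\bar x$, satisfies*
$$\hat\theta\le\vartheta\le\hat\theta+\sqrt{\hat\theta+\hat\theta^2}.\tag{1}$$

(iii) *A collection of closed sets, each subsmooth at $\bar x$, is approximately stationary at $\bar x$ if and only if it is Fréchet normally boundedly stationary at $\bar x$.*

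(iv) *Every infinite collection of closed sets whose cofinite subcollections are all approximately stationary at $\bar x$ is Fréchet normally boundedly stationary at $\bar x$.*

(v) *Every countable collection of closed half-spaces that is approximately stationary at $\bar x$ is Fréchet normally boundedly stationary at $\bar x$.*

**Remark 3.1** No uniformity in $i$ is required of the subsmoothness. For finite $\vartheta$, the second inequality in (1) reads
$$\hat\theta\ge\frac{\vartheta^2}{1+2\vartheta}.$$
This is a Helly-type criterion. The whole collection is uniformly regular as soon as, for every $n$, its subcollections of at most $n$ sets are regular with a constant independent of $n$. The neighborhood on which they are regular may shrink with $n$. Example 4.1 shows that the exponent 2 cannot be lowered.

**Remark 3.2** Condition (i) holds whenever $X^*$ has the Banach–Saks property. An example is $X=(\sum_k\ell_\infty^k)_{\ell_2}$, whose dual has no nontrivial type. Neither part of (i) can be dropped: $X=c_0$ satisfies only the first, and the dual of Baernstein's reflexive space [19] satisfies only the second.

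The answer is different when approximately stationary collections of arbitrary closed sets are allowed.

**Theorem 3.2** *For an Asplund space $X$, the following are equivalent.*

(i) *$X^*$ has nontrivial type.*

(ii) *Every collection of closed sets satisfies $\vartheta=\hat\theta$.*

(iii) *A collection of closed sets is approximately stationary at $\bar x$ if and only if it is Fréchet normally boundedly stationary at $\bar x$.*

(iv) *There is a finite nonincreasing gauge $\Phi$ on $]0,\infty[$ such that every approximately stationary collection of closed sets is Fréchet normally approximately $\Phi$-stationary.*

*Moreover, let $p>1$ and $1/p+1/q=1$. If $X^*$ has type $p$ with constant $T$, then $\hat\theta_n\le\hat\theta+2Tn^{-1/q}$, and one can take $\Phi(\alpha)=(2T/\alpha)^q+3$. If $\dim X=\infty$ and $p=p_{X^*}$, then there is an approximately stationary collection for which $D(J,\alpha,\varepsilon)$ always implies $|J|>(227\alpha)^{-q}$.*

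Thus, if $\dim X=\infty$ and $X^*$ has type $p_{X^*}>1$, the smallest power gauge valid for all collections is $\alpha^{-q}$, up to a constant factor.

## 4 Subsmooth Sets

The first lemma concerns only the space. No single set $A_k$ in it need admit a short convex combination of small norm. The bound comes from mixing different sets $A_k$.

**Lemma 4.1** *Let $X$ satisfy condition* (i) *of Theorem 3.1. Let $A_k\subset\mathbb B^*$ $(k\in\mathbb N)$ be nonempty finite sets with $d(0,\operatorname{co}A_k)\le\beta$. For every $\delta>0$, there is an $n$ such that, for every $k_0$, some convex combination of at most $n$ elements of $\bigcup_{k\ge k_0}A_k$ has norm less than $\beta+\delta$.*

*Proof* Let $Z\subset X^*$ be the closed span of $\bigcup_kA_k$. It is separable and has the weak Banach–Saks property. Its dual is a quotient of $X^{**}$ and hence does not contain $\ell_1$. Neither does $Z$, since otherwise $\ell_\infty$ would be a quotient of $Z^*$. Put
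$$C_m:=\bigcup_{k\ge m}A_k,\qquad K:=\bigcap_m\overline{C_m}^{\,w^*}\subset Z^{**}.$$

If $u\in Z^*$ and $\|u\|\le1$, then each $A_k$ has a point at which $u\le\beta$. A weak\* cluster point of these points lies in $K$, so $\min_Ku\le\beta$. By separation, the weak\* closed convex hull of $K$ contains a point of norm at most $\beta$. Lemma 2.2(b), applied to $Z^*$, yields a convex combination
$$b=\sum_{j=1}^r\mu_jb_j,\qquad b_j\in K,\qquad\|b\|<\beta+\delta/2.$$

We claim that each $b_j$ is the weak\* limit of a sequence $(a_{j,l})_l$ that eventually lies in every $C_m$. If $b_j$ belongs to all $C_m$, take the constant sequence. Otherwise, fix an $m$ with $b_j\notin C_m$. By Lemma 2.2(c), a sequence in $C_m$ converges to $b_j$. It visits each finite set $A_k$, $k\ge m$, only finitely often, which proves the claim.

Set $w_l:=\sum_j\mu_ja_{j,l}$. By Goldstine's theorem and Lemma 2.2(c), there are $v_l\in Z$ with $\|v_l\|\le\beta+\delta/2$ that converge weak\* to $b$. Then $(w_l-v_l)$ is weakly null. By Lemma 2.2(a), there are an integer $s$ and a subsequence such that the mean of any $s$ of its terms has norm less than $\delta/2$.

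The corresponding means of the $w_l$ have norm less than $\beta+\delta$. If the terms are taken late enough, such a mean is a convex combination of at most $n:=rs$ elements of $C_{k_0}$. □

Mixing can produce several normals to the same set, whereas condition $D$ allows only one. Subsmoothness lets us merge them.

**Lemma 4.2** *Let $X$ be Asplund and let $\Omega$ be closed and subsmooth at $\bar x$. For any $\delta\in\,]0,1]$ and $\varepsilon>0$, there is an $s>0$ with the following property. Every convex combination $z^*$ of normals of norm at most $1$ at points of $\Omega\cap B_s(\bar x)$ lies within distance $\delta$ of a normal at a point of $\Omega\cap B_\varepsilon(\bar x)$.*

*Proof* Put $\gamma:=\delta/5$, take a corresponding $r\le\varepsilon$ from the definition of subsmoothness, and set $s:=\gamma r$. Each normal $x^*$ in the combination satisfies
$$\langle x^*,u-\bar x\rangle\le2\gamma r+s=3\gamma r\quad\text{for all }u\in\Omega\cap B_r(\bar x),$$
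and hence so does $z^*$. Ekeland's principle gives an $\hat x$ that minimizes $-\langle z^*,\cdot\rangle+4\gamma\|\cdot-\hat x\|$ on $\Omega\cap B_r(\bar x)$ and satisfies
$$4\gamma\|\hat x-\bar x\|\le\langle z^*,\hat x-\bar x\rangle\le3\gamma r.$$
Thus $\hat x$ is interior to the ball. Lemma 2.1 gives a normal within $5\gamma$ of $z^*$ at a point of $\Omega\cap B_r(\bar x)$. □

*Proof of Theorem 3.1* By Proposition 3.1, we can work with the dual constants. The implications (ii) ⇒ (iii) ⇒ (v) are immediate.

(i) ⇒ (ii). We may assume $\hat\eta<\infty$. Nonzero normals then exist arbitrarily close to $\bar x$, and so $\vartheta\le\hat\eta_2\le1$. Fix $\beta>\hat\eta$ and $\delta\in\,]0,1]$. For every $k$, choose a finite $J_k$ and normals $x^*_{k,i}$ to $\Omega_i$ at points of $B_{1/k}(\bar x)$, with $x^*_{k,i}=0$ for $i\notin J_k$, such that
$$\sum_i\lambda_{k,i}=1,\quad\text{where }\lambda_{k,i}:=\|x^*_{k,i}\|,\qquad\text{and}\qquad\Big\|\sum_ix^*_{k,i}\Big\|<\beta.$$

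*Step 1: splitting the indices.* Only countably many indices occur. Passing to a subsequence, assume $\lambda_{k,i}\to\lambda_i$ for every $i$. Choose a finite $F\subset I$ with $|F|\ge2$ and $\sum_{i\notin F}\lambda_i<\delta$, and put
$$\sigma:=1-\sum_{i\in F}\lambda_i\in[0,1].$$
Select a further subsequence inductively so that, with $G_k:=(J_1\cup\dots\cup J_{k-1})\setminus F$,
$$\sum_{i\in G_k}\lambda_{k,i}<\delta,\qquad\sum_{i\in F}\lambda_{k,i}<1-\sigma+\delta.$$
This is possible because $G_k$ is finite, disjoint from $F$, and determined by the earlier terms. The sets $L_k:=J_k\setminus(F\cup G_k)$ are pairwise disjoint, and
$$\sigma_k:=\sum_{i\in L_k}\lambda_{k,i}>\sigma-2\delta.$$
Write $h_k:=\sum_{i\in F}x^*_{k,i}$.

*Step 2: using only the indices in $F$.* We have $\|h_k\|<\beta+1-\sum_{i\in F}\lambda_{k,i}$. If $\sigma<1$, letting $k\to\infty$ gives $\hat\eta_{|F|}\le(\beta+\sigma)/(1-\sigma)$. In all cases,
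$$\vartheta(1-\sigma)\le\beta+\sigma.\tag{2}$$

*Step 3: mixing different $k$.* We show that
$$\vartheta\sigma\le\beta+5\delta.\tag{3}$$
This is clear if $\sigma\le2\delta$. Otherwise, consider the nonempty finite sets
$$A_k:=\{h_k+\sigma_kx^*_{k,i}/\lambda_{k,i}\mid i\in L_k,\ \lambda_{k,i}>0\}\subset\mathbb B^*.$$
With the weights $\lambda_{k,i}/\sigma_k$, their elements combine to $\sum_{i\in F\cup L_k}x^*_{k,i}$, whose norm is less than $\beta+\delta$. By Lemma 4.1, there is an $n$ such that, for every $k_0$, some convex combination of at most $n$ elements of $\bigcup_{k\ge k_0}A_k$ has norm less than $\beta+2\delta$.

Group its terms by the index $i$ and write it as $\sum_{i\in F}z_i^*+\sum_{i\in L}z_i^*$, where $|L|\le n$ and $L\cap F=\emptyset$. Since the sets $L_k$ are disjoint, each $z_i^*$ with $i\in L$ is a nonnegative multiple of a single normal to $\Omega_i$ at a point of $B_{1/k_0}(\bar x)$. Consequently,
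$$\sum_{i\in L}\|z_i^*\|>\sigma-2\delta.$$
Each $z_i^*$ with $i\in F$ is a convex combination of normals to $\Omega_i$ of norm at most 1 at points of $B_{1/k_0}(\bar x)$.

Given $\varepsilon>0$, take $k_0\ge1/\varepsilon$ so large that Lemma 4.2 applies to the finitely many sets $\Omega_i$, $i\in F$, with tolerance $\delta/|F|$. Replace these $z_i^*$ by the resulting normals. This gives
$$D\Big(F\cup L,\ \frac{\beta+3\delta}{\sigma-2\delta},\ \varepsilon\Big).$$
The bound $|F\cup L|\le|F|+n$ does not depend on $\varepsilon$. Hence $\vartheta(\sigma-2\delta)\le\beta+3\delta$, and (3) follows because $\vartheta\le1$.

*Step 4.* By (2), $\vartheta\le\beta+(1+\vartheta)\sigma$. Multiplying by $\vartheta$ and using (3), we get
$$\vartheta^2\le\beta\vartheta+(1+\vartheta)(\beta+5\delta).$$
Letting $\delta\downarrow0$ and $\beta\downarrow\hat\theta$ yields $\vartheta^2\le(1+2\vartheta)\hat\theta$, which gives (1).

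(i) ⇒ (iv). Choose inductively pairwise disjoint sets $J_k$ satisfying $D(J_k,1/k,1/k)$. Let $A_k$ consist of the corresponding nonzero normals, normalized to unit length. Then $d(0,\operatorname{co}A_k)<1/k$. Given $\alpha>0$, apply Lemma 4.1 with $\beta=\delta=\alpha/2$ to the sets $A_k$ with $k\ge2/\alpha$. Since the $J_k$ are disjoint, the resulting combinations use at most one normal to each set. They verify Definition 3.1.

It remains to show that (iv) and (v) fail if (i) fails. We first construct a $c>0$ and nonempty finite sets $A_k\subset\mathbb B^*$ such that

(A) $d(0,\operatorname{co}A_k)\le1/k$;

(B) for every $n$, all convex combinations of at most $n$ elements of $\bigcup_{k>n}A_k$ have norm at least $c$.

Suppose that $X^*$ lacks the weak Banach–Saks property. Take $(y_l)$ and $c$ from Lemma 2.2(a). By Mazur's theorem, there are finite sets $A_k\subset\{y_l\mid l\ge k\}$ satisfying (A). They also satisfy (B).

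Suppose that $X^{**}$ contains $\ell_1$. Index an $\ell_1$-sequence in its unit ball by the nonempty finite sets $S\subset\mathbb N$, and choose $c>0$ so that
$$\Big\|\sum_Sa_Su_S\Big\|\ge4c\sum_S|a_S|.$$
Write $[k]:=\{1,\dots,k\}$. The operator
$$X^*\ni y\mapsto(\langle u_S,y\rangle)_{\emptyset\ne S\subset[k]}\in\ell_\infty^{2^k-1}$$
has an adjoint that is bounded below by $4c$. Hence, for each $R\subset[k]$, there is a $z_{k,R}\in\frac12\mathbb B^*$ with
$$\langle u_S,z_{k,R}\rangle=c(-1)^{|S\cap R|}\qquad(\emptyset\ne S\subset[k]).$$
The mean $\bar z_k$ of these vectors over $R$ is annihilated by all these $u_S$. Put $A_k:=\{z_{k,R}-\bar z_k\mid R\subset[k]\}$. Then $0\in\operatorname{co}A_k$.

Consider $n$ elements of $\bigcup_{k>n}A_k$, with associated sets $R_1,\dots,R_n$. A homogeneous system of $n$ linear equations in $n+1$ unknowns over $\mathbb F_2$ has a nonzero solution. Thus there is a nonempty $S\subset[n+1]$ with every $|S\cap R_j|$ even. The functional $u_S$ equals $c$ on all $n$ elements, which proves (B).

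In either case, consider at $\bar x=0$ the half-spaces
$$\Omega_{k,y}:=\{x\mid\langle y,x\rangle\le1/k\},\qquad k\ge2,\ y\in A_k.$$
By (B), $c\le\|y\|\le1$. The distance from $0$ to the boundary of $\Omega_{k,y}$ therefore lies between $1/k$ and $1/(ck)$, and the nonzero normals to this set are the positive multiples of $y$.

For $k>1/(c\varepsilon)$, all $y\in A_k$ occur as normals at points of $B_\varepsilon(0)$. By (A), every cofinite subcollection is approximately stationary. For $\varepsilon<1/n$, only sets with $k>n$ have nonzero normals in $B_\varepsilon(0)$. By (B), $\hat\eta_n\ge c$ for all finite $n$. Thus (iv) and (v) both fail. □

**Remark 4.1** The Asplund property entered only through Lemma 2.1, which holds for convex sets in every Banach space. For collections of closed convex sets, Proposition 3.1 and Theorem 3.1 therefore hold in an arbitrary Banach space.

The quadratic loss in (1) does occur.

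**Example 4.1** Let $X=(\sum_{k\ge0}\ell_\infty^{k+1})_{\ell_2}$, so that $X^*=(\sum_{k\ge0}\ell_1^{k+1})_{\ell_2}$, with unit vectors $e_{k,j}$ $(0\le j\le k)$. The space is reflexive. Every weakly null sequence in $X^*$ has a subsequence that is a small perturbation of a block sequence, so condition (i) of Theorem 3.1 holds.

Fix $t\in\,]0,1]$ and put $g_k:=e_{k,0}+\frac tk\sum_{j=1}^ke_{k,j}$ for $k\ge1$. Consider at $\bar x=0$ the convex sets
$$\Omega_1:=\{x\mid|\langle e_{k,0},x\rangle|\le1/k\ \ \forall k\ge1\},\qquad\Omega_2:=\{x\mid|\langle g_k,x\rangle|\le1/k\ \ \forall k\ge1\},$$
$$\Omega_{k,j}:=\{x\mid\langle te_{0,0}+e_{k,j},x\rangle\le0\}\qquad(1\le j\le k).$$
The vectors $e_{k,0}$ and $-g_k$ are normals to $\Omega_1$ and $\Omega_2$ at points of norm $1/k$, and
$$e_{k,0}-g_k+\frac tk\sum_{j=1}^k(te_{0,0}+e_{k,j})=t^2e_{0,0}.$$
Hence $\hat\theta\le t^2/2$.

Now let $\varepsilon\le1/(4n)$. The constraints defining $\Omega_1$ and $\Omega_2$ act on separate blocks, and those with $k<2n$ are inactive in $B_\varepsilon(0)$. Normals to these two sets at points of this ball thus have the forms $\sum_{k\ge2n}c_ke_{k,0}$ and $\sum_{k\ge2n}d_kg_k$. Add to them at most $n$ terms $\lambda_{k,j}(te_{0,0}+e_{k,j})$ with $\lambda_{k,j}\ge0$ and total weight $\Lambda$, and call the sum $w$.

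Block $0$ gives $t\Lambda\le\|w\|$. For $k\ge2n$, at least half of the coordinates $1,\dots,k$ of block $k$ are untouched by the added terms. This block therefore has norm at least $|c_k+d_k|+t|d_k|/2$. It follows that $\|c+d\|_2\le\|w\|$ and $t\|d\|_2\le2\|w\|$. The sum of the norms of all the normals is at most
$$\|c\|_2+2\|d\|_2+2\Lambda\le9\|w\|/t.$$
Hence $\vartheta\ge t/9$. Letting $t\downarrow0$ rules out any estimate $\hat\theta\ge C\vartheta^s$ with $C>0$ and $s<2$.

## 5 Arbitrary Closed Sets

The next construction uses one nonconvex set, whose normals cannot be merged as in Lemma 4.2.

**Proposition 5.1** *Let $X$ be an infinite-dimensional Asplund space, $p:=p_{X^*}$ and $1/q:=1-1/p$. Let $(\delta_k)$ be a nonincreasing null sequence in $]0,1]$. There is a countable collection of closed sets, all but one of them half-spaces, that is approximately stationary at $0$ and has the following property. If $|J|\le n$ and $x_i^*$ $(i\in J)$ are normals to the respective sets at points of $B_\varepsilon(0)$, then*
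$$\sum_{i\in J}\|x_i^*\|\le\max\{227n^{1/q},\,10/\delta_{2n}\}\,\Big\|\sum_{i\in J}x_i^*\Big\|.\tag{4}$$
*If $\varepsilon\le1/(10n)$, the maximum can be replaced by $227n^{1/q}$.*

*Proof* By Auerbach's lemma, choose unit vectors $v,v'\in X$ with biorthogonal unit functionals $e,f$. Put $E_0:=\operatorname{span}\{e,f\}$. Subspaces of finite codimension in $X^*$ have the same supremum of types as $X^*$. Mazur's construction of basic sequences and Lemma 2.2(d) therefore give subspaces $E_k\subset X^*$ $(k\ge1)$ that annihilate $v$ and $v'$ and have bases $e_{k,0},\dots,e_{k,k}$ with
$$\tfrac12\|a\|_p\le\Big\|\sum_ja_je_{k,j}\Big\|\le\|a\|_p,\qquad\|w_k\|\le4\Big\|\sum_mw_m\Big\|.\tag{5}$$
The second inequality holds for all finite sums with $w_m\in E_m$ $(m\ge0)$.

For $1\le j\le k$, put
$$y_{k,j}:=e+e_{k,0}+e_{k,j},\qquad h_k:=\frac1k\sum_{j=1}^ky_{k,j}-\delta_kf.$$
Then $\|y_{k,j}\|\le3$, $\|h_k\|\le4$ and $\langle h_k,v\rangle=1$. The collection consists of the half-spaces $\{x\mid\langle y_{k,j},x\rangle\le0\}$ and the set
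$$\Omega_0:=\{x\mid g(x)\ge0\},\qquad g(x):=\sup_{k\ge1}\,(\langle h_k,x\rangle-1/k).$$
The function $g$ is Lipschitz, and $g(-tv)=-t$ for $t\ge0$. Thus $\Omega_0$ is closed and $0$ is a boundary point.

*Normals to $\Omega_0$.* We claim that every normal $x^*$ at a point $x\in\Omega_0\cap B_\varepsilon(0)$ satisfies
$$x^*\in\operatorname{cl}\{-\mu h_k\mid\mu\ge0,\ k\ge1/(5\varepsilon)\}.\tag{6}$$
We may assume $x^*\ne0$, so that $g(x)=0$. Choose indices $k_l$ with
$$0\le t_l:=1/k_l-\langle h_{k_l},x\rangle\to0.$$
Since $1/k_l\le4\varepsilon+t_l$, we have $k_l\ge1/(5\varepsilon)$ for large $l$.

Given $\gamma>0$, choose $r>0$ such that $\langle x^*,u-x\rangle\le\gamma r$ for all $u\in\Omega_0\cap B_{2r}(x)$. For large $l$, this set contains $x+t_lv+rz$ whenever $z\in\mathbb B$ and $\langle h_{k_l},z\rangle\ge0$. By Lagrange duality,
$$\min_{\mu\ge0}\|x^*+\mu h_{k_l}\|=\sup\{\langle x^*,z\rangle\mid z\in\mathbb B,\ \langle h_{k_l},z\rangle\ge0\}\le\gamma+t_l\|x^*\|/r.$$
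This proves (6).

*Stationarity.* In an Asplund space, points with nonzero normals are dense in the boundary of a closed set [4, Corollary 2.21]. For $\varepsilon\in\,]0,1[$, take a unit normal $x_0^*$ to $\Omega_0$ at a point of $B_\varepsilon(0)$. By (6), $\|x_0^*+\mu h_k\|<\varepsilon$ for some $k\ge1/(5\varepsilon)$ and $\mu\ge0$. Since $\|h_k\|\ge1$, we have $\mu\le2$. The vectors $\frac\mu ky_{k,j}$ are normals to the half-spaces at $0$, and
$$\Big\|x_0^*+\frac\mu k\sum_{j=1}^ky_{k,j}\Big\|<\varepsilon+2\delta_k.$$
The right-hand side tends to zero with $\varepsilon$. Hence $\hat\theta=\hat\eta=0$.

*The estimate.* By (6) and continuity, it suffices to consider sums
$$w=\sum_{m,j}\lambda_{m,j}y_{m,j}-\mu h_k,\qquad k\ge1/(5\varepsilon),$$
with nonnegative coefficients and at most $n$ nonzero $\lambda_{m,j}$. Put $\Lambda:=\sum_{m,j}\lambda_{m,j}$ and $\Lambda_k:=\sum_j\lambda_{k,j}$. Evaluating $w$ at $v$ and $v'$ gives $|\Lambda-\mu|\le\|w\|$ and $\mu\delta_k\le\|w\|$. The sum of the norms of the normals is thus at most
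$$3\Lambda+4\mu\le3\|w\|+7\mu.\tag{7}$$

If $k<2n$, then $\mu\le\|w\|/\delta_{2n}$, and (7) is at most $10\|w\|/\delta_{2n}$.

Let $k\ge2n$, which is always the case when $\varepsilon\le1/(10n)$. The $E_k$-component of $w$ has coefficients $a_0=\Lambda_k-\mu$ and $a_j=\lambda_{k,j}-\mu/k$. By (5), $\|a\|_p\le8\|w\|$. Hölder's inequality on the set $\{j\mid\lambda_{k,j}>0\}$ gives $\Lambda_k-\mu n/k\le n^{1/q}\|a\|_p$. Therefore,
$$\mu/2\le(\mu-\Lambda_k)+(\Lambda_k-\mu n/k)\le2n^{1/q}\|a\|_p\le16n^{1/q}\|w\|,$$
and (7) is at most $227n^{1/q}\|w\|$. □

*Proof of Theorem 3.2* Let $X^*$ have type $p>1$ with constant $T$. We use Maurey's argument [8]. Take normals verifying $D(J,\alpha,\varepsilon)$ with $\sum_i\|x_i^*\|=1$. Draw $n\ge2$ independent vectors $Y_1,\dots,Y_n$, each equal to $x_i^*/\|x_i^*\|$ with probability $\|x_i^*\|$. By symmetrization,
$$\mathbb E\Big\|\frac1n\sum_{j=1}^nY_j-\sum_{i\in J}x_i^*\Big\|\le2Tn^{-1/q}.$$
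Choose an outcome satisfying this bound and group equal indices. We obtain at most $n$ normals, one to each set involved, whose norms add up to 1. Hence $\hat\eta_n\le\hat\eta+2Tn^{-1/q}$. With Proposition 3.1, this proves the stated upper bound and shows that (i) implies (ii) and (iv) with the stated gauge. Clearly, (ii) implies (iii).

If (i) fails, then $\dim X=\infty$ and $p_{X^*}=1$. Proposition 5.1, with $1/q=0$, gives a collection with $\hat\theta=0$ and $\vartheta\ge1/227$. Thus (iii) fails.

To disprove (iv) in this case, let $\Phi$ be finite and nonincreasing. With $\sup\emptyset:=0$, put
$$\delta_k:=\max\big\{1/k,\ 10\sup\{\alpha\in\,]0,1/227]\mid2\Phi(\alpha)>k\}\big\}.$$
This is a nonincreasing null sequence in $]0,1]$. If $\alpha\le1/227$ and $n:=|J|<\Phi(\alpha)$, then $\delta_{2n}\ge10\alpha$, and (4) excludes $D(J,\alpha,\varepsilon)$. The corresponding collection is approximately stationary but not Fréchet normally approximately $\Phi$-stationary.

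Finally, let $\dim X=\infty$ and $p=p_{X^*}>1$. With $\delta_k:=k^{-1/q}$, the maximum in (4) equals $227n^{1/q}$. Hence $D(J,\alpha,\varepsilon)$ implies $227\alpha|J|^{1/q}>1$. □

## 6 Intersection and Maximum Rules

In this section, $X$ is Asplund. Following [2], call $x^*$ *Fréchet finitely normal* to $\bigcap_{i\in I}\Omega_i$ at $\bar x$ if, for every $\gamma>0$, there is a nonempty finite $J\subset I$ such that $\langle x^*,x-\bar x\rangle<\gamma\|x-\bar x\|$ for all $x\in\bigcap_{i\in J}\Omega_i\setminus\{\bar x\}$ near $\bar x$.

For such an $x^*$ and every $\varepsilon>0$, [2, Corollary 4.2] provides finitely many normals $x_i^*$ to $\Omega_i$ at points of $B_\varepsilon(\bar x)$ and a $\lambda\ge0$ with
$$\sum_i\|x_i^*\|+\lambda=1,\qquad\Big\|\lambda x^*-\sum_ix_i^*\Big\|<\varepsilon.\tag{8}$$
The number of terms can now be controlled.

**Corollary 6.1** *Let the sets $\Omega_i$ be closed. Suppose that either $X^*$ has nontrivial type, or $X$ satisfies condition* (i) *of Theorem 3.1 and each $\Omega_i$ is subsmooth at $\bar x$. Let $x^*\ne0$ be Fréchet finitely normal to $\bigcap_{i\in I}\Omega_i$ at $\bar x$. For every $\alpha>0$, there is an $n$ such that, for every $\varepsilon>0$, there are $J\subset I$ with $|J|\le n$, $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $x_i^*\in N^F_{\Omega_i}(x_i)$ and $\lambda\ge0$ satisfying*
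$$\sum_{i\in J}\|x_i^*\|+\lambda\|x^*\|=1,\qquad\Big\|\lambda x^*-\sum_{i\in J}x_i^*\Big\|<\alpha.$$

*Proof* Add to the collection the half-space $\{x\mid\langle x^*,x-\bar x\rangle\ge0\}$, whose normals are the vectors $-\lambda x^*$, $\lambda\ge0$. By (8), the enlarged collection has $\hat\eta=0$. Apply Theorem 3.2 or Theorem 3.1 and normalize. □

Let $f:=\sup_{i\in I}f_i$ be finite at $\bar x$. As in [2, Section 5], $x^*$ is a *Fréchet finitely generated subgradient* of $f$ at $\bar x$ if $(x^*,-1)$ is Fréchet finitely normal to $\bigcap_{i\in I}\operatorname{epi}f_i$ at $(\bar x,f(\bar x))$.

**Corollary 6.2** *Let the functions $f_i$ be Lipschitz on $X$ with a common modulus $l$. Suppose that either $X^*$ has nontrivial type, or $X$ satisfies condition* (i) *of Theorem 3.1 and each $f_i$ is convex or strictly differentiable at $\bar x$. Let $x^*$ be a Fréchet finitely generated subgradient of $f$ at $\bar x$. For every $\alpha>0$, there is an $n$ such that, for every $\varepsilon>0$, there are $J\subset I$ with $|J|\le n$, $x_i\in B_\varepsilon(\bar x)$, $x_i^*\in\partial^Ff_i(x_i)$ and $\lambda_i\ge0$ satisfying*
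$$|f_i(x_i)-f(\bar x)|\le\varepsilon\quad(i\in J),\qquad\sum_{i\in J}\lambda_i=1,\qquad\Big\|x^*-\sum_{i\in J}\lambda_ix_i^*\Big\|<\alpha.$$

*Proof* Both assumptions on $X$ pass to $X\times\mathbb R$ with the maximum norm. In the second case, the epigraphs are subsmooth at $(\bar x,f(\bar x))$. A nonzero normal to $\operatorname{epi}f_i$ is attached to a point $(x_i,f_i(x_i))$ and has the form $\nu_i(x_i^*,-1)$, with $\nu_i>0$, $x_i^*\in\partial^Ff_i(x_i)$ and $\|x_i^*\|\le l$.

Put $M:=1+\max\{l,\|x^*\|\}$ and apply Corollary 6.1 with accuracy $\alpha':=\min\{1/(2M),\alpha/(4M^2)\}$. With $\nu:=\sum_i\nu_i$, we obtain
$$\lambda+\nu\ge1/M,\qquad\Big\|\lambda x^*-\sum_i\nu_ix_i^*\Big\|+|\lambda-\nu|<\alpha'.$$
Hence $\nu\ge1/(4M)$ and $\|\nu x^*-\sum_i\nu_ix_i^*\|<M\alpha'$. Take $\lambda_i:=\nu_i/\nu$. □

With $x^*=0$, Corollary 6.2 gives stationarity conditions with boundedly many nonzero multipliers. They apply at the finitely stationary points of the minimax and inequality constrained problems of [2, Section 6].

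## 7 Concluding Remarks

We have identified the Asplund spaces in which the extremal principle for infinite collections holds with a number of sets independent of the neighborhood, both for subsmooth sets and for arbitrary closed sets. The two classes differ. In $(\sum_k\ell_\infty^k)_{\ell_2}$, every approximately stationary collection of closed convex sets admits such a bound, while a collection with a single nonconvex member need not.

The bound in Theorem 3.1 depends on the collection, and the proof gives no rate for it. The quadratic loss in (1) has been exhibited in one space. We do not know whether it occurs in every space that satisfies condition (i) of Theorem 3.1 and whose dual has no nontrivial type.
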